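# The Value of a Conditioning Set in Constraint-based Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Ribeiro and Kocaoglu propose to learn causal graphs by fixing a collection $\mathcal C$ of conditioning sets, including the empty set, and testing every pair of variables given each member. We ask how much $m$ such sets, of arbitrary sizes, can reveal about a DAG on $n$ variables. Our measure is the logarithm of the number of $\mathcal C$-Markov equivalence classes. It is about $n^2/4$ bits for the empty set alone and about $n^2/2$ bits for all sets. We prove that the best collection yields $n^2/4+(\frac12+o(1))\,mn\log_2(n/m)$ bits when $1\ll m\ll n$, and $\binom n2-\Theta(n^3/m)$ bits when $n\le m\ll n^2/\log n$. Choosing the sets adaptively changes neither statement. For a dense random DAG, $o(n^2)$ sets confirm only a vanishing fraction of the edges, even if they are chosen with knowledge of the graph. We also find the exact leading term when a fraction of the variables cannot be conditioned on.

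## 1 INTRODUCTION

Constraint-based causal discovery recovers features of a directed acyclic graph (DAG) from conditional independence (CI) tests. Because some conditioning sets give unreliable tests, Lee et al. (2025) let the user choose a collection $\mathcal C$ of them. All pairs of variables are tested given each member of $\mathcal C$, and DAGs that give the same answers are called $\mathcal C$-Markov equivalent.

In this framework the resource being spent is the conditioning set. It is therefore natural to ask what one more set buys. A set returns up to $\binom n2$ answers, and a DAG can be written down in about $\binom n2$ bits. One might hope that a few well-chosen sets carry nearly all the available information. We show that this is far from true, and we determine the rate at which information accumulates.

**Related work.** Earlier counts of equivalence classes concern the two extreme collections. For $\mathcal C=\{\emptyset\}$, Textor et al. (2015) use minimal representatives to match the classes, up to isomorphism, with posets of height one. This gives $2^{n^2/4+o(n^2)}$ classes. For ordinary Markov equivalence, Schmid and Sly (2022) show that the number of classes is asymptotically a constant fraction of the number of DAGs, hence $2^{n^2/2+o(n^2)}$. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) characterize the classes for conditioning sets of bounded size. Zhang et al. (2024) and Franquesa Monés et al. (2026) bound the number of individual CI tests, with lower bounds driven by large undirected cliques of the essential graph. To our knowledge, the information carried by a given number of conditioning sets has not been studied.

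One of our proofs follows a scheme from extremal enumeration: reduce to nearly bipartite graphs, then show that each defect costs more choices than it gains. This scheme goes back to Kleitman and Rothschild (1975) and Erdős et al. (1976); see also Balogh et al. (2004).

**Our results.** We find the information carried by the best $m$ sets, with the sharp second-order constant below $m=n$ (Theorem 3.4) and the sharp order of the deficit above it (Theorem 3.5). The empty set supplies half of all the bits, and the other half arrives at the scale $m=\Theta(n)$. Confirming the edges of a typical dense DAG nevertheless takes quadratically many sets (Theorem 3.7). Finally, we treat the motivating case of Lee et al., in which certain variables may never be conditioned on (Theorem 3.8).

## 2 BACKGROUND

All graphs have a fixed labelled vertex set $V$ of size $n$, and logarithms are to base 2. There are no latent variables, and CI tests report d-separation exactly. A *collection* is a family of subsets of $V$ that contains $\emptyset$.

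A walk may repeat vertices and edges. It is *open* given $C$ if each interior occurrence of a vertex is a collider when that vertex is in $C$, and a non-collider otherwise. We use two standard facts.

**Proposition 2.1** (Shachter, 1998; Koster, 2002). *Distinct vertices outside $C$ are d-connected given $C$ if and only if some walk between them is open given $C$.*

**Proposition 2.2** (Pearl, 1988). *Let $P\subseteq V\setminus\{v\}$ contain all parents and no descendants of $v$, and let $a\in P$. Then $a$ and $v$ are d-connected given $P\setminus\{a\}$ if and only if $a\to v$.*

**Definition 2.3** ($\mathcal C$-Markov equivalence; Lee et al., 2025). Let $G_C(D)$ be the graph on $V\setminus C$ whose edges are the pairs that are d-connected given $C$ in $D$. DAGs $D,D'$ are *$\mathcal C$-Markov equivalent* if $G_C(D)=G_C(D')$ for all $C\in\mathcal C$.

This pairwise form agrees with the original definition, since two sets are d-separated exactly when all pairs between them are.

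We argue from this definition and make no use of $\mathcal C$-closure graphs, which need not preserve d-separations for arbitrary collections. For example, take $w\to x\leftarrow a\to y$ and $\mathcal C=\{\emptyset,\{a,x\}\}$. The closure graph contains $x\leftrightarrow y$, so it loses the separation of $w$ and $y$ by $\{a,x\}$. Thus Lemma 3.5 of Lee et al. needs a further hypothesis.

## 3 COUNTING $\mathcal C$-MARKOV EQUIVALENCE CLASSES

A small example shows why conditioning sets are used up quickly. Suppose that $a\to b\to v$, and we want to know whether $a\to v$. We must condition on $b$. If $b$ and $v$ have another common parent $a'$, this opens the path $a\to b\leftarrow a'\to v$, so we must also condition on $a'$. But a set that contains $a'$ says nothing about the edge $a'\to v$. Each common parent needs a conditioning set of its own.

**Definition 3.1** (Resolution). Let $N(\mathcal C)$ be the number of $\mathcal C$-Markov equivalence classes, and let $N(n,m)$ be its maximum over collections of at most $m$ sets. An *adaptive strategy* deterministically queries at most $m$ sets, starting with $\emptyset$, and receives $G_C(D)$ after querying $C$. Let $N^*(n,m)$ be the largest number of distinct transcripts of such a strategy as $D$ ranges over all DAGs.

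**Intuition of Definition 3.1.** These numbers count the different conclusions that the tests can support. Clearly $N(n,m)\le N^*(n,m)\le n!\,2^{\binom n2}$.

**Definition 3.2** (Detection). A set $C$ *detects* an edge $f$ of $D$ if $G_C(D-f)\ne G_C(D)$. A DAG is *$\mathcal C$-minimal* if each of its edges is detected by a member of $\mathcal C$. A *mediator* of $a\to v$ is a vertex $b$ with $a\to b\to v$.

Every class contains a $\mathcal C$-minimal DAG, for instance any member with the fewest edges. Let $h(\mathcal C)$ be the largest $h$ such that $\mathcal C$ has at least $h$ members of size at least $h$. The example generalizes as follows. Proofs of all results are in Appendix B.

**Lemma 3.3.**

*(a) If $C$ detects $a\to v$ and $b$ is a mediator of this edge, then $a\notin C$, $b\in C$, and every other common parent of $b$ and $v$ is in $C$.*

*(b) In a $\mathcal C$-minimal DAG, adjacent vertices have at most $h(\mathcal C)$ common parents. Hence the skeleton has at most $h(\mathcal C)n^2/2$ triangles.*

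### 3.1 FEW CONDITIONING SETS

**Theorem 3.4.** *If $m\to\infty$ and $m/n\to0$, then*
$$\log N(n,m)=\frac{n^2}{4}+\Big(\frac12+o(1)\Big)\,mn\log\frac nm .$$
*The same holds for $N^*(n,m)$.*

A set after the first may return quadratically many answers, but on average it is worth only $\frac n2\log\frac nm$ bits. There are at most $2^{mn}$ collections of at most $m$ sets, and this factor fits in the error term. The bound therefore also covers any data-driven choice of $m$ sets.

### 3.2 MANY CONDITIONING SETS

**Theorem 3.5.** *There is an absolute constant $c>0$ such that, for $n\le m\le n^2$,*
$$\binom n2-\frac{n^3}{m}\le\log N(n,m)\le\log N^*(n,m)\le\binom n2-c\,\frac{n^3}{m}+O(n\log n).$$

Lemma 3.3(b) gives no useful bound in this range. The obstruction here is that a set can detect $w$ edges with a common mediator only if $\binom w2$ other edges are absent.

**Corollary 3.6.** *We have $\log N(n,m)=(\frac14+o(1))n^2$ if and only if $m/n\to0$. We have $\log N(n,m)=(\frac12+o(1))n^2$ if and only if $m/n\to\infty$.*

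### 3.3 COLLECTIONS TAILORED TO THE TRUE GRAPH

The $n$ parent sets of a DAG separate all of its non-adjacent pairs. Confirming the edges that are present is much more expensive.

**Theorem 3.7.** *Let $D$ contain each edge $i\to j$, $1\le i<j\le n$, independently with probability $1/2$, and let $m=o(n^2)$. With probability $1-o(1)$, every collection of at most $m$ sets detects only $o(n^2)$ edges of $D$. In particular, no such collection identifies the Markov equivalence class of $D$.*

The order $n^2$ is sharp for detection. By Proposition 2.2, the $\binom n2$ sets $\{1,\dots,j-1\}\setminus\{i\}$ detect every edge, using one test per set. Testing all pairs given each set thus saves at most a constant factor in the number of sets.

### 3.4 VARIABLES THAT CANNOT BE CONDITIONED ON

Suppose that only the variables in $W$ may be conditioned on, for instance because the others have large support.

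**Theorem 3.8.** *Let $\mathcal C$ consist of all subsets of $W$, where $|W|/n\to\alpha$. Then*
$$\frac{\log N(\mathcal C)}{n^2}\longrightarrow\begin{cases}\frac14+\frac{\alpha^2}{2},&\alpha\le\frac12,\\[3pt] \frac12-\frac{(1-\alpha)^2}{2},&\alpha\ge\frac12.\end{cases}$$

**Corollary 3.9.** *If $h(\mathcal C)=o(n)$, then $\log N(\mathcal C)=(\frac14+o(1))n^2$. For collections closed under subsets, this estimate holds if and only if the largest member has size $o(n)$.*

For example, excluding 30% of the variables from conditioning preserves 91% of the bits asymptotically. Restricting all sets to sublinear size preserves 50%.

## 4 CONCLUSION

We determined how the information in a collection of conditioning sets grows with the number of sets. The results are asymptotic and assume exact tests. The counts are dominated by dense DAGs, so they do not preclude small collections that work well on sparse graphs. We have not determined the best constant in Theorem 3.5, or the exact leading term when $m/n$ tends to a positive constant.

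## A GRAPHS WITH FEW TRIANGLES

Let $H$ be the binary entropy function. We use three standard bounds:

- $\sum_{i\le pk}\binom ki\le2^{H(p)k}$ for $p\le1/2$;
- $\sum_{i\le k}\binom ni\le(3n/k)^k$ for $1\le k\le n$;
- Hoeffding's inequality, $\Pr[\mathrm{Bin}(k,p)\le(p-t)k]\le\exp(-2t^2k)$.

**Theorem A.1** (Mantel; Füredi, 2015, Theorem 1). *A triangle-free graph has $\lfloor n^2/4\rfloor-t$ edges for some $t\ge0$, and it can be made bipartite by deleting at most $t$ edges.*

**Theorem A.2** (Regularity and triangle counting; see Komlós and Simonovits, 1996). *For every $\eta>0$ there are $K$ and $\delta\in(0,1)$ with the following property. In every sufficiently large graph, one can partition the vertices into at most $K$ parts and delete at most $\eta n^2$ edges so that no remaining edge lies inside a part. Moreover, if three parts are pairwise joined by remaining edges, then the graph has more than $\delta n^3$ triangles.*

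Apply Theorem A.2, with $\eta\le1/2$, to a graph with at most $\delta n^3$ triangles. Join two parts completely whenever an edge remains between them, and call the result the *template* of the graph. The template is triangle-free and contains all but $\eta n^2$ edges of the graph. For large $n$ there are at most $K^n2^{K^2}\le2^{\eta n^2}$ templates. So the number of such graphs whose template has at most $t$ edges is at most
$$2^{\,t+(\eta+H(\eta))n^2}.\tag{1}$$

Given a bipartition of $V$, a pair or edge is *inner* if its ends are on the same side, and *cross* otherwise.

**Lemma A.3.** *Let $0<\gamma\le\varepsilon\le1/100$ and $m=o(n)$. For large $n$, all but at most $2^{n^2/4}$ of the graphs with at most $mn^2/2$ triangles have a bipartition in which both sides have size at most $(\frac12+\varepsilon)n$, and at most $6m/\gamma^2$ vertices have more than $\gamma n$ inner neighbours.*

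*Proof.* Choose $\theta\in(0,\frac12)$ with $H(\theta)\le\gamma^2/16$, and then $\eta$ with $\eta+H(\eta)\le\theta/4$. Fix a maximum cut $(X,Y)$ of each graph. We discard three kinds of graphs.

First, discard those with more than $\theta n^2$ inner edges. By Theorem A.1, their templates have fewer than $(\frac14-\frac\theta2)n^2$ edges. By (1), there are at most $2^{(1/4-\theta/4)n^2}$ of them. For the remaining graphs, the cut and the inner edges can be chosen in at most $2^{n+H(\theta)n^2}$ ways.

Second, discard those with a side larger than $(\frac12+\varepsilon)n$. Given the cut, they have at most $2^{(1/4-\varepsilon^2)n^2}$ choices of cross edges.

Third, discard those in which some $X'\subseteq X$ and $Y'\subseteq Y$, both of size at least $\gamma n$, are joined by fewer than $|X'||Y'|/4$ edges. Given the cut, Hoeffding's inequality leaves at most $2^{n^2/4+n}\exp(-\gamma^2n^2/8)$ choices of cross edges.

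Each kind has $2^{n^2/4-\Omega(n^2)}$ members. In a surviving graph, a vertex with more than $\gamma n$ inner neighbours also has more than $\gamma n$ cross neighbours, because the cut is maximum. It therefore lies in at least $\gamma^2n^2/4$ triangles. There are at most $(3mn^2/2)/(\gamma^2n^2/4)=6m/\gamma^2$ such vertices. □

## B PROOFS

### B.1 PROOF OF LEMMA 3.3

Fix $C$. A *substitute* for an edge $a\to v$ is an open walk from $a$ to $v$ whose first edge points out of $a$ and whose last edge points into $v$.

**Lemma B.1.** *If every edge of $D$ with tail outside $C$ has a substitute in $D'$, then $G_C(D)\subseteq G_C(D')$.*

*Proof.* An open walk between vertices outside $C$ uses no edge with tail in $C$. Replace each of its edges by a substitute, traversed in the appropriate direction. Every junction keeps its collider status, so the new walk is open in $D'$. □

We always have $G_C(D-f)\subseteq G_C(D)$. Hence a detected edge $f$ has its tail outside $C$ and has no substitute in $D-f$.

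*Proof of Lemma 3.3.* (a) We have just seen that $a\notin C$. If $b\notin C$, then $a\to b\to v$ is a substitute, so $b\in C$. If a common parent $a'\ne a$ were outside $C$, then $a\to b\leftarrow a'\to v$ would be a substitute.

(b) Let $a_1,\dots,a_t$ be the common parents of $b$ and $v$, where $b\to v$. Let $C_i\in\mathcal C$ detect $a_i\to v$. By (a), $C_i$ omits $a_i$ and contains $b$ and every other $a_j$. These are $t$ distinct sets of size at least $t$, so $t\le h(\mathcal C)$. Every triangle of a DAG consists of an edge and a common parent of its ends, which gives the triangle bound. □

### B.2 PROOF OF THEOREM 3.4

**Lemma B.2.** *Let $V$ be partitioned into $X$ and $Y$, where no vertex of $Y$ has a child. Let $x\in X$ and $y\in Y$. Suppose that $C\subseteq X\setminus\{x\}$ contains the parents of $x$, its children in $X$, and the other parents of those children. Then $x$ and $y$ are d-connected given $C$ if and only if $x\to y$.*

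*Proof.* It suffices to exclude d-connecting paths from $x$ to $y$ with at least two edges. An interior vertex in $Y$ would be a collider with no descendant in $C$, so all interior vertices lie in $X$. The second vertex is then in $C$ and must be a collider. The third vertex is another parent of that collider. It is therefore an interior non-collider in $C$, and it blocks the path. □

**Lower bound.** Let $|X|=\lfloor n/2\rfloor$ and $Y=V\setminus X$. Split $X$ into sets $A_1,\dots,A_t$ of size $s$ and a remainder $B$. Consider the DAGs in which each vertex of $B$ has exactly one parent in each $A_i$, the edges from $X$ to $Y$ are arbitrary, and there are no other edges. Take
$$\mathcal C=\{\emptyset,\ X\setminus B,\ X\setminus A_1,\ \dots,\ X\setminus A_t\}.$$

A source $a\in A_i$ and a vertex $b\in B$ are d-connected given $\emptyset$ exactly when $a\to b$. By Lemma B.2, the other sets determine all edges from $X$ to $Y$. So these DAGs are pairwise inequivalent, and
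$$\log N(n,t+2)\ge\lfloor n^2/4\rfloor+t\,(\lfloor n/2\rfloor-ts)\log s.\tag{2}$$

Put $t=m-2$ and $s=\lfloor n/(m\log(n/m))\rfloor$. Then $ts=o(n)$ and $\log s=(1-o(1))\log(n/m)$, which proves the lower bound.

**Upper bound.** Fix $\varepsilon\in(0,1/100]$, and choose $\gamma\in(0,\varepsilon]$ with
$$32H(\gamma)/\varepsilon\le\varepsilon/320.\tag{3}$$
Let $n$ be large, so that $m\le\varepsilon n/32$. Put $d=\lceil(1+\varepsilon)m\rceil$. Then $d-m\ge\varepsilon d/2$ and $m\le d-1\le(1+\varepsilon)m$.

Let $|\mathcal C|\le m$, and choose one $\mathcal C$-minimal DAG from each class. By Lemmas 3.3 and A.3, all but $n!\,2^{n^2/4}$ of them have a bipartition $(X,Y)$ as in Lemma A.3. For each such DAG $D$, fix this bipartition and a topological order. Let $Z$ be the set of vertices with more than $\gamma n$ inner neighbours. We will give $D$ a short record that determines its class.

*Step 1: classifying the inner edges.* Call a vertex *early* if fewer than $\varepsilon n$ vertices of the opposite side precede it. There are at most $(\frac12+2\varepsilon)n$ early vertices. Indeed, the side of the last early vertex has at most $(\frac12+\varepsilon)n$ vertices, and fewer than $\varepsilon n$ early vertices lie on the other side.

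If $v$ is early, let $T(v)$ be the whole opposite side. Otherwise let $T(v)$ be the part of the opposite side that precedes $v$. In both cases $|T(v)|\ge\varepsilon n$. Call an inner edge $a\to v$ *poor* if $a$ and $v$ have fewer than $|T(v)|/8$ common neighbours in $T(v)$, and *rich* otherwise.

A *star* consists of $d$ rich edges into one early vertex. That vertex is its centre, and the tails are its leaves. Choose a maximal matching $M$ of poor edges and a maximal family $\mathcal S$ of vertex-disjoint stars. Put
$$u=2|M|+(d+1)|\mathcal S|.$$
If $u\le\varepsilon n/32$, let $U$ be the set of vertices covered by $M$ or $\mathcal S$. Otherwise let $U=V$. In both cases $|U|\le32u/\varepsilon$.

By maximality of $M$, every inner edge with both ends outside $U\cup Z$ is rich. Call such an edge *light* if its head is early, and *heavy* otherwise. By maximality of $\mathcal S$, each vertex receives at most $d-1$ light edges.

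Suppose that $a\to v$ is heavy. Then $U\ne V$, so $|U|\le\varepsilon n/32$. The ends have at least $\varepsilon n/8$ common neighbours in $T(v)$, all of which are parents of $v$. By Lemma 3.3(b), at most $m$ of them are parents of $a$. Consequently,
$$\text{each heavy edge has at least }\varepsilon n/16\text{ mediators on the opposite side and outside }U.\tag{4}$$

*Step 2: the record.* The record has five parts. We bound the number of possibilities for each part given the earlier ones, and express the bound in bits.

(i) Record the order, the bipartition, $Z$, $M$ and $\mathcal S$. This takes $O(n\log n)$ bits. It determines $u$, $U$, the early vertices and the sets $T(v)$.

(ii) Record the inner edges that meet $Z\cup U$. This takes at most $6mn/\gamma^2+|U|H(\gamma)n$ bits. By (3), the second term is at most $\varepsilon un/320$.

(iii) Record the light edges. This takes at most $(\frac12+2\varepsilon)(1+\varepsilon)\,mn\log(3n/m)$ bits.

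(iv) Record the following information about the cross edges. In both cases it takes at most $n^2/4-\varepsilon un/320$ bits.

*Case A: $2|M|\ge u/2$.* Record all cross edges. At least $u/8$ edges of $M$ lie on one side. For a uniformly random set of cross edges, the events that these edges are poor depend on disjoint sets of pairs, so they are independent. By Hoeffding's inequality, each has probability at most $\exp(-\varepsilon n/32)$. This leaves at most $2^{n^2/4}\exp(-\varepsilon un/256)$ possibilities.

*Case B: $2|M|<u/2$.* Then $d|\mathcal S|\ge u/4$. Select the stars on the side that contains more of them, taking $X$ in a tie. A centre $b$ is early and receives a rich edge, so it has at least $(\frac12-\varepsilon)n/8-\varepsilon n\ge n/20$ cross children.

First record the cross edges at the selected centres, using one bit per pair. Next consider a selected star and a cross child $y$ of its centre. Omit the $d$ pairs between the leaves and $y$. In their place record, for each $C\in\mathcal C$, whether some leaf outside $C$ is a parent of $y$. Record every remaining cross pair with one bit.

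The selected stars are disjoint and lie on one side, so the omitted pairs are distinct and meet no selected centre. Compared with $|X||Y|$ bits, this saves at least
$$(d-m)\cdot\frac{|\mathcal S|}{2}\cdot\frac n{20}\ge\frac{\varepsilon un}{320}.$$

(v) Let $D_0$ be $D$ without its heavy edges and without the edges on pairs omitted in Case B. Parts (i)–(iv) determine $D_0$. Omitted edges have their tails in $U$, so the mediating paths in (4) belong to $D_0$.

For each $C\in\mathcal C$, form a graph on $V\setminus C$ by joining two vertices when, in $D_0$, they have a common child in $C$. Call a component *large* if one of its vertices has, in $D_0$, at least $\varepsilon n/16$ children in $C$. Different components have disjoint sets of children in $C$, so at most $16/\varepsilon$ components are large.

For each $C$, each large component $Q$ and each vertex $v$, record whether some heavy edge goes from $Q$ to $v$. This takes at most $16mn/\varepsilon$ bits.

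*Step 3: the record determines the class.* Let $D$ and $D'$ have the same record, and hence the same $D_0$. Fix $C\in\mathcal C$. We find a substitute in $D'$ for each edge of $D$ that is not in $D_0$ and has its tail $a$ outside $C$.

Suppose the edge is an omitted edge $a\to y$, where $a$ is a leaf with centre $b$. Then $a\to b\to y$ lies in $D_0$, and it is a substitute if $b\notin C$. If $b\in C$, part (iv) gives a leaf $a'\notin C$ of the same star with $a'\to y$ in $D'$. Then $a\to b\leftarrow a'\to y$ is a substitute.

Suppose the edge is a heavy edge $a\to v$. If one of the mediators in (4) is outside $C$, it gives a substitute. Otherwise $a$ lies in a large component $Q$. By part (v), $D'$ has an edge $a'\to v$ with $a'\in Q$. A path from $a$ to $a'$ in $Q$ gives the substitute
$$a\to c_1\leftarrow a_1\to c_2\leftarrow\cdots\leftarrow a'\to v,$$
where all $c_i\in C$ and all $a_i\in Q$. If $a'=a$, this walk is a single edge.

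Lemma B.1 now gives $G_C(D)\subseteq G_C(D')$, and equality follows by symmetry.

*Step 4: the total.* The terms involving $u$ in (ii) and (iv) cancel. Including the exceptional DAGs, we obtain
$$\log N(\mathcal C)\le\frac{n^2}4+\Big(\frac12+2\varepsilon\Big)(1+\varepsilon)\,mn\log\frac nm+O_\varepsilon(mn)+O(n\log n).$$
Both error terms are $o(mn\log(n/m))$, and $\varepsilon$ is arbitrary. This proves the bound for $N(n,m)$.

A transcript of an adaptive strategy is determined by the collection queried and a class for that collection. Hence $N^*(n,m)\le2^{mn}N(n,m)$, which proves the bound for $N^*(n,m)$. □

### B.3 PROOFS OF THEOREM 3.5 AND COROLLARY 3.6

**Lemma B.3.** *Suppose that $C$ detects distinct edges $f_i=(a_i\to v_i)$, $1\le i\le w$, which have a common mediator $b$. Then the $v_i$ are distinct. Moreover, there are distinct vertices $z_1,\dots,z_w\notin\{a_1,\dots,a_w\}$, with each $z_i$ equal to $v_i$ or a parent of $v_i$, such that for all $i\ne j$:*

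1. *$z_i$ is not a parent of $v_j$;*
2. *no vertex $x\ne v_i$ satisfies both $a_i\to x\leftarrow z_i$ and $x\to v_j$.*

*Proof.* By Lemma 3.3(a), $b\in C$ and all $a_i\notin C$. If $v_i=v_j$ with $i\ne j$, that lemma would also give $a_j\in C$. So the heads are distinct.

Fix $i$. A *link* to a vertex $z$ is an open walk in $D-f_i$ from $a_i$ to $z$ whose first edge points out of $a_i$ and whose last edge points out of $z$. We choose $z_i\notin C$ to which there is no link.

If $v_i\notin C$, take $z_i=v_i$. A link to $v_i$ could replace each use of $f_i$ in an open walk, since $v_i$ would remain a non-collider or an endpoint. Then $C$ would not detect $f_i$.

If $v_i\in C$, consider open walks between vertices outside $C$. Each use of $f_i$ lies in a segment $a_i\to v_i\leftarrow z$ with $z\notin C$. If every parent $z\notin C$ of $v_i$ had a link, all these segments could be replaced, and $C$ would not detect $f_i$. Take $z_i$ to be a parent outside $C$ with no link.

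Each $a_j$ has the link $a_i\to b\leftarrow a_j$, so $z_i\ne a_j$ for all $j$.

To prove (1), suppose that $z_i\to v_j$. According as $v_i\notin C$ or $v_i\in C$, the walk
$$a_j\to b\leftarrow a_i\to v_i\to v_j\qquad\text{or}\qquad a_j\to b\leftarrow a_i\to v_i\leftarrow z_i\to v_j$$
is a substitute for $f_j$ in $D-f_j$, a contradiction.

If $z_i=z_j$ with $i\ne j$, then this vertex differs from at least one of the two heads, say $v_j$. It is then a parent of $v_j$, contrary to (1). So the $z_i$ are distinct.

To prove (2), suppose that such an $x$ exists. If $x\in C$, then $a_i\to x\leftarrow z_i$ is a link. If $x=a_j$, then $a_i\to b\leftarrow x\leftarrow z_i$ is a link. Otherwise $a_j\to b\leftarrow a_i\to x\to v_j$ is a substitute for $f_j$ in $D-f_j$. Each case is a contradiction. □

**Lower bound of Theorem 3.5.** Let $r=\lfloor m/n\rfloor$, so $r\ge m/(2n)$. Split $V$ into layers $L_1,\dots,L_r$ of size at most $\lceil n/r\rceil$, and put $P_j=L_1\cup\dots\cup L_j$. Let $\mathcal C$ consist of $\emptyset$ and the sets $P_j\setminus\{a\}$ with $j<r$ and $a\in P_j$. Then $|\mathcal C|\le1+(r-1)n\le m$.

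By Proposition 2.2, $\mathcal C$ distinguishes all DAGs whose edges go from earlier layers to later ones. At most $n^2/(2r)\le n^3/m$ pairs lie within a layer, and the bound follows.

**Upper bound of Theorem 3.5.** The DAGs that produce a given transcript form exactly one class for the collection queried in that transcript. Different transcripts come from disjoint sets of DAGs. It therefore suffices to count the DAGs that are $\mathcal C$-minimal for at least one $\mathcal C$ with $|\mathcal C|\le m$.

Fix $\eta$ with $\eta+H(\eta)\le1/12$, and take $\delta$ from Theorem A.2. By (1) and Theorem A.1, at most $n!\,2^{n^2/3}$ DAGs have at most $\delta n^3$ triangles. Since $m\ge n$, this is within the claimed bound for any $c\le1/6$.

Now let $D$ be $\mathcal C$-minimal with more than $\delta n^3$ triangles, and fix a topological order. Call an edge *deep* if it has at least $\delta n$ mediators. Each triangle consists of an edge and one of its mediators. Edges that are not deep account for at most $\delta n^3/2$ triangles, so at least $\delta n^2/2$ edges are deep.

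Put $w=\lceil\delta^2n^2/(4m)\rceil$. We build groups of $w$ edges, keeping the set $S$ of heads used so far. While $|S|<\delta n/4$, at least $\delta n^2/4$ deep edges have heads outside $S$. Some member of $\mathcal C$ detects at least a $1/m$ fraction of them. Some vertex is a mediator of at least a $\delta$ fraction of those. This gives $w$ edges to which Lemma B.3 applies. Make them a group and add their heads to $S$.

If $v_i$ precedes $v_j$ in a group, then $z_i$ also precedes $v_j$. By Lemma B.3(1), $z_i$ and $v_j$ are non-adjacent. Each group thus yields $\binom w2$ distinct non-adjacent pairs. Pairs from different groups have different later endpoints. When the process stops, the number of these pairs is
$$\frac{|S|(w-1)}2\ge\frac{\delta n(w-1)}8\ge\frac{\delta^3n^3}{32m}-n.$$

To describe $D$, record the order and, for each $v_i\in S$, its group and the vertex $z_i$. This takes $O(n\log n)$ bits and identifies the non-adjacent pairs above. Then record one bit for every other pair. The bound follows with $c=\delta^3/32$. □

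*Proof of Corollary 3.6.* If $m=o(n)$, then Lemma 3.3(b), (1) and Theorem A.1 give $\log N(n,m)\le(\frac14+o(1))n^2$. Lemma B.2 with $C=\emptyset$ gives $\log N(\{\emptyset\})\ge\lfloor n^2/4\rfloor$.

If $m/n$ is bounded away from zero along a subsequence, use (2) with $s=2$ and $t=\min(m-2,\lfloor n/8\rfloor)$. This gives $\log N(n,m)\ge n^2/4+\Omega(n^2)$ along that subsequence.

The second assertion follows from Theorem 3.5, monotonicity in $m$, and $N(n,m)\le n!\,2^{\binom n2}$. □

### B.4 PROOF OF THEOREM 3.7

Choose integers $L\to\infty$ with $L\le\sqrt n$ and $L^2m=o(n^2)$. Call a pair $a<v$ *good* if the following conditions hold:

(i) $v-a\ge n/L$;

(ii) at least $n/(8L)$ vertices $x$ satisfy $a\to x\to v$;

(iii) whenever $z\le v$, $z\ne a$ and $v'>v+L$, some $x\ne v$ satisfies $a\to x\leftarrow z$ and $x\to v'$.

Only $O(n^2/L)$ pairs violate (i). Fix a pair that satisfies it. The count in (ii) has distribution $\mathrm{Bin}(v-a-1,1/4)$, so (ii) fails with probability $o(1)$, uniformly over these pairs.

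For (iii), fix $z$ and $v'$. Each $x\ne v$ strictly between $\max(a,z)$ and $v'$ succeeds with probability $1/8$, independently of the others. Summing separately over $z>a$ and $z<a$, we find that (iii) fails with probability at most
$$\sum_{\ell>L}\ell\,(7/8)^{\ell-2}+n^2(7/8)^{n/L-2}=o(1).$$
By Markov's inequality, with probability $1-o(1)$ all but $o(n^2)$ pairs are good.

The rest of the argument is deterministic. Suppose that a set $C$ detects $s\ge1$ edges on good pairs. By (ii), at least $s/(8L)$ of them have a common mediator. Apply Lemma B.3 to these edges, and let $v_i$ be their earliest head.

If another head satisfied $v_j>v_i+L$, then (iii) with $z=z_i$ and $v'=v_j$ would contradict Lemma B.3(2). The heads are distinct, so there are at most $L+1$ of them. Hence $s\le8L(L+1)$.

Any $m$ sets therefore detect at most $8L(L+1)m+o(n^2)=o(n^2)$ edges. With probability $1-o(1)$, $D$ has at least $n^2/5$ edges, so some edge $f$ is undetected. Then $D-f$ is $\mathcal C$-Markov equivalent to $D$ but has a different skeleton. □

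### B.5 PROOFS OF THEOREM 3.8 AND COROLLARY 3.9

Put $q=\max(|W|,\lfloor n/2\rfloor)$. The theorem follows from
$$\log N(\mathcal C)=\binom{|W|}2+q(n-q)+o(n^2).$$

**Lower bound.** Choose $X\supseteq W$ of size $q$, and fix an order on $W$. Allow arbitrary forward edges inside $W$, arbitrary edges from $X$ to $V\setminus X$, and no others. By Proposition 2.2, subsets of $W$ determine the edges inside $W$. By Lemma B.2, the set $W\setminus\{x\}$ determines the edges from $x\in X$ to $V\setminus X$. All these DAGs are therefore inequivalent.

**Upper bound.** Let $D$ be $\mathcal C$-minimal, and let $G$ be its skeleton with the edges inside $W$ removed. Consider a triangle of $G$, formed by an edge $a\to v$ and a mediator $b$. Lemma 3.3(a) gives $b\in W$, so $a\notin W$. It also places every other common parent of $b$ and $v$ in $W$, and such parents are not adjacent to $b$ in $G$. The edge $b\to v$ therefore determines the triangle, so $G$ has at most $\binom n2$ triangles.

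Fix a small $\eta>0$. For large $n$, take the template of $G$ and remove its edges inside $W$. The resulting graph $T$ is triangle-free and still contains all but $\eta n^2$ edges of $G$.

Let $I$ be a largest independent set of $T$, so $|I|\ge|W|$. Neighbourhoods in $T$ are independent, so all degrees are at most $|I|$. Every edge has an end outside $I$. Hence $T$ has at most $|I|(n-|I|)\le q(n-q)$ edges.

As in (1), there are at most $2^{q(n-q)+(\eta+H(\eta))n^2}$ choices of $G$. The edges inside $W$ and a topological order contribute a factor of at most $2^{\binom{|W|}2}n!$. Letting $\eta\to0$ completes the proof. □

*Proof of Corollary 3.9.* If $h(\mathcal C)=o(n)$, then $\mathcal C$-minimal DAGs have $o(n^3)$ triangles by Lemma 3.3(b). The upper bound follows from (1) and Theorem A.1. The lower bound holds because $\emptyset\in\mathcal C$.

The number $h(\mathcal C)$ is at most the size of the largest member, which gives one direction of the second assertion. Conversely, suppose that $\mathcal C$ is closed under subsets and, along a subsequence, has a member of size at least $\alpha n$ for a fixed $\alpha>0$. Then $\mathcal C$ contains all subsets of a set of size $\lfloor\alpha n\rfloor$. Enlarging a collection cannot decrease $N$, so Theorem 3.8 gives $\log N(\mathcal C)\ge n^2/4+\Omega(n^2)$ along that subsequence. □
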